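# The price of merging without error: optimal approximate sufficient statistics for high-dimensional binary GLMs

Claude

*Autonomous unpublished manuscript*

## Abstract

Approximate sufficient statistics for generalized linear models (GLMs) can be accumulated in any order, on any number of machines, without changing the answer. We determine what this property costs. We consider correctly specified binary GLMs whose log-likelihood is strictly concave with bounded curvature, such as logistic and probit regression. The parameter is bounded, the covariates lie on a sphere in dimension $d$, and the sample size $N\ge d$ is at most polynomial in $d$. When the covariate distribution is unknown but close to uniform, the minimax squared error of $S$-bit order-invariant one-pass algorithms is $\min\{1,\,d/N+d^2/S\}$, up to a logarithmic factor. A uniform subsample attains it. The rate $d/N$ therefore requires $\Omega(Nd)$ bits, although stochastic gradient descent reaches it with $O(d\log N)$. The lower bound tolerates small order effects and extends to Wasserstein approximation of the posterior. For logistic regression with uniform covariates and a known parameter norm, we find the exact asymptotic constant when $S$ is a non-integer power of $d$ between $d$ and $Nd$ and $N$ is a power of $d$ greater than one. There, polynomial statistics are optimal among all order-invariant summaries.

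## 1 Introduction

A large data set is often seen only once, in pieces, and in an order that the analyst does not control. Exponential families cope well with this situation, since their sufficient statistics are sums. Huggins, Adams, and Broderick [1] brought the same convenience to GLMs. Their method, PASS-GLM, stores the sums of all monomials of degree at most $M$ in the data. Its advantage over coresets and streaming variational methods is that combining partial computations adds no error. Its drawback is that it needs about $d^M$ statistics, and its authors proposed random projections and random features as a way to reach larger $M$ and $d$. In this paper we ask how accurate *any* summary of a given size can be if it is to keep that advantage.

**Summaries for large-scale inference.** Three properties are desirable in a summary: (1) it is *small*; (2) it is *accurate*, in that it supports inference at the rate of the full data; and (3) it is *order-invariant*, in that the result does not depend on how the data were ordered. Any associative and commutative merge rule gives property 3.

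The raw data have properties 2 and 3. Polynomial statistics [1] and random feature sketches [2] are designed for properties 1 and 3. Stochastic gradient descent (SGD) [3] and sequential Gaussian approximations [4, 5] have properties 1 and 2, but their guarantees rely on the data arriving in random order. The computational theory of property 3 is developed in [6, 7], and approximate sufficiency without a streaming constraint is studied in [8].

To our knowledge, existing lower bounds do not decide whether the three properties are compatible. Space bounds for logistic regression concern approximating the loss on specially constructed data sets [9, 10], or recovering the exact optimizer [11]. Memory bounds for random data [12, 13] apply to all streaming algorithms, so they cannot show hardness for a problem that SGD solves. Closest in spirit are Dagan and Feldman [14], who separate adaptive from non-adaptive learning of linear models. Their bounds concern noisy averages and protocols that privatize or compress each observation separately. They do not cover exact sums or other joint encodings of the data.

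**Our contributions.** We study binary GLMs under a concavity condition (Assumption A), with a bounded parameter, covariates on a sphere, and $N$ polynomial in $d$. In this setting the three properties are incompatible, and we identify the optimal compromises.

When the covariate density is unknown, an order-invariant summary of $S\ge d^2$ bits is worth only $O(S/d)$ observations in the minimax sense. No use of polynomials, random features, or hashing improves on a uniform subsample by more than a logarithmic factor. The lower bound persists if reordering may move the estimate by a small multiple of $\sqrt{d/N}$. It follows that approximating the posterior to that accuracy, for every order of the data, takes $\Omega(Nd)$ bits.

For logistic regression with exactly uniform covariates and a known parameter norm, the outcome is different. With $d^\alpha\ll Nd$ bits, where $M<\alpha<M+1$, the degree-$M$ statistics of [1] attain the best possible asymptotic risk, including the constant.

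Section 2 describes the model. Section 3 defines order-invariance, gives the optimal procedures, and explains the main idea. Section 4 states the results, which are proved in the appendices.

## 2 Background

**Generalized linear models.** We observe $\mathcal D=(z_1,\dots,z_N)$, where the $z_n=(\mathbf x_n,y_n)$ are i.i.d. and $y_n\in\{\pm1\}$. Given $\mathbf x$, the label has probability $p(y\mid\mathbf x\cdot\theta)>0$. The parameter lies in $\Theta=\{\theta\in\mathbb R^d:\|\theta\|\le R\}$. Write $\phi(y,s)=\log p(y\mid s)$, with primes denoting derivatives in $s$.

**Assumption A.** Each $\phi(y,\cdot)$ is twice continuously differentiable, and $-L\le\phi''<0$ for some constant $L$.

Logistic regression, where $p(y\mid s)=\sigma(ys)$ and $\sigma(s)=1/(1+e^{-s})$, satisfies this assumption. So does probit regression.

**Covariates.** Let $\omega$ be the uniform distribution on the sphere $\|\mathbf x\|^2=d$. Under $\omega$, the linear predictor $\mathbf x\cdot\theta$ has variance at most $R^2$. Rescaling gives unit-norm covariates and a parameter of norm $O(\sqrt d)$, which is the scale of the Gaussian prior in the experiments of [1].

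The covariates have an unknown density $q$ with respect to $\omega$, satisfying
$$q\ge\tfrac12,\qquad \int q^2\,d\omega\le2 .$$
Let $\mathcal P$ be the resulting class of laws of $(\mathbf x,y)$, as $q$ and $\theta\in\Theta$ vary. The *risk* of an estimator is $\mathcal R=\sup_{\mathcal P}\mathbb E\|\hat\theta-\theta\|^2$. We write $d_{\mathcal W}$ and $d_{\mathcal W_2}$ for the Wasserstein distances of orders 1 and 2.

## 3 Order-Invariant Summaries

An *$S$-bit algorithm*, $S\ge1$, starts from a fixed state and computes
$$T_n=\Phi_n(T_{n-1},z_n,\xi)\in\{0,1\}^S,\qquad n=1,\dots,N.$$
It then outputs $\Psi(T_N,\xi)$, which is either a point of $\Theta$ or a distribution on $\Theta$. The maps $\Phi_n$ and $\Psi$ are arbitrary measurable functions. The random seed $\xi$ is independent of the data and does not count toward memory.

The algorithm is *order-invariant* if, for every fixed data set, permuting the observations leaves the law of the output unchanged. Examples include fixed-point sums of arbitrary random features, sketches over finite fields, and uniform subsamples. Any summary formed by an associative and commutative operation on $\{0,1\}^S$ is also covered.

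To allow small order effects, let $\mathsf K_{\mathcal D}$ be the law of the estimate on input $\mathcal D$, and let $\mathcal D^\tau$ be the data permuted by $\tau$. The *order sensitivity* $\Delta$ is defined by
$$\Delta^2=\sup_{\mathcal P}\ \mathbb E\max_\tau\, d_{\mathcal W_2}^2(\mathsf K_{\mathcal D},\mathsf K_{\mathcal D^\tau}).$$
Order-invariant algorithms have $\Delta=0$.

**Two procedures.** The *subsample estimator* uses the seed to choose a uniformly random ordered list of $m$ distinct indices. It stores those observations and then runs projected SGD on them in the chosen order.

The second procedure is for logistic regression with $q=1$ and $\|\theta\|=R$. Let $t$ have density $2\sigma(t)$ with respect to $\mathcal N(0,R^2)$. Let $h_M$ be the polynomial of degree at most $M-1$ that minimizes $\mathbb E(\sigma(-t)-h_M(t))^2$. Define
$$I_M=\mathbb E\,h_M(t)^2,\qquad I_\infty=\mathbb E\,\sigma(-t)^2,\qquad \gamma_d=\int2h_M(Rx_1)\sigma'(Rx_1)x_2^2\,d\omega,$$
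where $x_1,x_2$ are coordinates of $\mathbf x$. The number $I_\infty$ is the limiting Fisher information per observation in directions orthogonal to $\theta$. Since $\sigma$ is positive and is not a polynomial, $0<I_M<I_\infty$.

> **Algorithm 1** (one-step estimation from polynomial statistics). Write $\mathbf v_n=y_n\mathbf x_n$.
>
> 1. Choose a uniformly random set $\mathcal I$ of $n_0=\lceil N^{3/4}d^{1/4}\rceil$ indices.
> 2. Accumulate $\sum_{n\in\mathcal I}\mathbf v_n$, and the sums over $n\notin\mathcal I$ of all monomials of degree at most $M$ in $\mathbf v_n$.
> 3. Let $\tilde\theta$ be the first sum rescaled to length $R$. Let $\Pi$ be the projection onto $\tilde\theta^\perp$.
> 4. Output the point of $\Theta$ nearest to $\displaystyle\tilde\theta+\frac{1}{\gamma_d(N-n_0)}\,\Pi\sum_{n\notin\mathcal I}h_M(\tilde\theta\cdot\mathbf v_n)\,\mathbf v_n$.

The sum in step 4 is a linear combination of the stored monomial sums, which are the statistics of [1].

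**Why order-invariance is costly.** SGD uses early observations to decide what to retain from later ones. An order-invariant algorithm cannot benefit in this way. Suppose that all the data distributions under consideration share a common mixture component. We may then imagine that the observations from this component arrive first. They reveal nothing about $\theta$, so the algorithm must compress them without knowing which score function will matter. We show that $S$ bits retain the high-degree part of a typical score for only about $S/d$ of these observations. Finally, we choose covariate densities for which the relevant derivative has no low-degree part at all.

The proof draws on several known ideas. Combining Fisher information with the van Trees inequality [15] under a bit constraint follows [16]. Separating a common component is Nummelin's splitting device [17], used here much as independent summands are used in Stam's inequality [18]. Hiding a direction by matching moments comes from statistical query lower bounds [14, 19].

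## 4 Theoretical Results

Throughout, fix a GLM satisfying Assumption A, a radius $R>0$, and an exponent $a\ge1$. The positive constants $c,C,d_0$ depend only on these choices, and $c,C$ may change between occurrences. All lower bounds follow from a general information inequality, Theorem A.2.

### 4.1 Point estimation

**Theorem 4.1.** *If $d\ge d_0$ and $N\le d^a$, then every $S$-bit algorithm satisfies*
$$\sqrt{\mathcal R}\,\Big(1+\frac{\sqrt S}{d}\Big)+\Delta\sqrt{\frac Nd}\ \ge\ c .$$

An algorithm must therefore have large error, large memory, or an order sensitivity comparable to the statistical error of the full data.

**Corollary 4.2.** *Let $d\ge d_0$ and $d\le N\le d^a$. The infimum $\mathcal R^*(S)$ of the risk over order-invariant $S$-bit algorithms satisfies*
$$c\min\Big\{1,\ \frac dN+\frac{d^2}S\Big\}\ \le\ \mathcal R^*(S)\ \le\ C\min\Big\{1,\ \frac dN+\frac{d^2\log N}S\Big\}.$$
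*The subsample estimator attains the upper bound. Without order-invariance, SGD has risk at most $Cd/N$ using $Cd\log N$ bits.*

Three consequences stand out. (1) The rate $d/N$ requires a constant number of bits per entry of the design matrix. (2) At that rate, order-invariance multiplies the required memory by $\Omega(N/\log N)$. (3) This happens under a correct model with well-conditioned covariates.

**Remark 4.3.** The constant $c$ depends on $a$. The results do not address fixed $d$ with $N\to\infty$, where one can afford to let the polynomial degree grow.

### 4.2 Posterior approximation

Let the prior have density proportional to $e^{-V_0}$ on $\Theta$, where $V_0$ is convex, continuously differentiable, and satisfies $\|\nabla V_0\|^2\le Nd$. This covers the uniform prior, and truncated centered Gaussian priors with coordinate variance at least $R/\sqrt{Nd}$. Let $\pi_{\mathcal D}$ be the exact posterior.

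**Corollary 4.4.** *Let $d\ge d_0$ and $Cd\le N\le d^a$. Suppose an $S$-bit algorithm outputs a distribution $\tilde\pi_{\mathcal D}$.*

*(a) If the algorithm is order-invariant and $d^2\le S\le cNd$, then*
$$\sup_{\mathcal P}\mathbb E\,d_{\mathcal W}^2(\tilde\pi_{\mathcal D},\pi_{\mathcal D})\ge c\,d^2/S .$$

*(b) Whether or not it is order-invariant, if*
$$\sup_{\mathcal P}\mathbb E_{\mathcal D}\max_\tau\mathbb E_\xi\, d_{\mathcal W}^2(\tilde\pi_{\mathcal D^\tau},\pi_{\mathcal D})\le c\,d/N,$$
*then $S\ge cNd$.*

Part (b) applies to methods such as merge-and-reduce coresets, whose output depends on the order but whose guarantees are meant to hold for every order.

### 4.3 Known covariate distribution

If $q$ is known, low-degree moments can identify $\theta$, and the rate $d/N$ becomes cheap. The question is then the constant.

**Theorem 4.5.** *Consider logistic regression with $q=1$ and $\|\theta\|=R$. Fix an integer $M\ge1$ and reals $a>1$ and $\alpha$ with $M<\alpha<\min\{M+1,a+1\}$. Let $N=\lfloor d^a\rfloor$ and $S=\lfloor d^\alpha\rfloor$. As $d\to\infty$,*
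$$\inf\ \sup_{\|\theta\|=R}\mathbb E\|\hat\theta-\theta\|^2=(1+o(1))\,\frac{d}{N I_M},$$
*where the infimum is over order-invariant $S$-bit algorithms. Algorithm 1 attains this risk with $O(d^M\log N)$ bits.*

The best efficiency $I_M/I_\infty$ is thus a step function of $\alpha$. In particular, a random sketch of the moments of degree $M+1$ gives no first-order gain if it is polynomially smaller than both those moments and the data.

## 5 Discussion

For the high-dimensional binary GLMs studied here, two simple summaries are optimal among those that merge without error. Subsampling is optimal up to a logarithm when the covariate density is unknown. Polynomial statistics are optimal to first order in the setting of Theorem 4.5. These results limit what the randomization proposed in [1] can achieve in general. They leave room for gains on covariates with special structure, such as low effective dimension.

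Several questions remain. We have not closed the logarithmic gap in Corollary 4.2. We also do not know whether the bound $d^2/S$ holds for the risk under the worst ordering when $\Delta$ is much larger than $\sqrt{d/N}$. Finally, our construction uses a finite response space and does not cover Poisson regression.

## Appendix A: A General Information Inequality

Let $P_0=\omega\otimes\mathrm{Unif}\{\pm1\}$, and let $\|\cdot\|_0$ be the $L^2(P_0)$ norm of a scalar or vector function. Let $\mathcal H_M$ be the space of functions that are polynomials of degree at most $M$ in $\mathbf x$ for each $y$. For an orthogonal matrix $O$, a scalar function $g$, and an $\mathbb R^d$-valued function $\mathbf g$, put
$$g_O(\mathbf x,y)=g(O^\top\mathbf x,y),\qquad \mathbf g_O(\mathbf x,y)=O\,\mathbf g(O^\top\mathbf x,y).$$
Below, $O$ is Haar distributed, $d\ge4$, and $M\ge1$. Constants may also depend on $M$. Define
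$$\Lambda_n=\frac Sd+n\sqrt{\frac{S}{d^{M+1}}}.$$

We use two classical facts about spherical harmonics [20]. Let $P_j$ be the Gegenbauer polynomial of degree $j$ for dimension $d$, normalized by $P_j(1)=1$.

- *Funk–Hecke formula.* The average of a degree-$j$ harmonic over $\{\mathbf x':\mathbf x\cdot\mathbf x'=\rho d\}$ equals $P_j(\rho)$ times its value at $\mathbf x$.
- *Laplace's formula.* $P_j(\rho)=\mathbb E(\rho+\mathrm i\sqrt{1-\rho^2}\,\zeta)^j$, where $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{d-1}$.

**Lemma A.1.** *Let $g\in L^2(P_0)$ be orthogonal to $\mathcal H_M$. Let $z_1,\dots,z_n$ be i.i.d. from $P_0$, and let $T\in\{0,1\}^S$ be a function of them that does not depend on $O$. Then*
$$\mathbb E_O\,\mathbb E_T\Big(\mathbb E\Big[\sum_{i=1}^ng_O(z_i)\,\Big|\,T\Big]\Big)^2\le C\,\|g\|_0^2\,\Lambda_n .$$

*Proof.* Assume $n\ge1$ and $\|g\|_0=1$, and put $k=M+1\ge2$. Define $K(z,z')=\mathbb E_O\,g_O(z)g_O(z')$.

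We first bound this kernel. Expand $g(\cdot,y)=\sum_{j\ge k}g_{j,y}$ in spherical harmonics. With $\rho=\mathbf x\cdot\mathbf x'/d$, the Funk–Hecke formula gives
$$K(z,z')=\sum_{j\ge k}\langle g_{j,y},g_{j,y'}\rangle_\omega\,P_j(\rho).$$
The absolute values of the coefficients sum to at most 2. Let $B=\rho^2+(1-\rho^2)\zeta^2\in[0,1]$. Laplace's formula gives $|K|\le2\,\mathbb E_\zeta B^{k/2}$.

Fix $z'$ and draw $z\sim P_0$. Then $\mathbb E_zK=0$. Moreover, $B$ is distributed as the sum of two squared coordinates of a uniform unit vector in $\mathbb R^d$, so
$$\Pr(B>u)=(1-u)^{(d-2)/2}\le e^{-du/4}.$$
Use $e^u\le1+u+u^2e^{|u|}$, Jensen's inequality in $\zeta$, and $B^{k/2}\le B$. For $0<\lambda\le d/16$ we obtain
$$\mathbb E_z\,e^{\lambda K(z,z')}\le1+4\lambda^2\,\mathbb E\big[B^ke^{2\lambda B}\big]\le\exp(C\lambda^2d^{-k}).\tag{A.1}$$

Now let $Z=(z_1,\dots,z_n)$, and let $Z'$ be a conditionally independent copy of $Z$ given $T$. The quantity to be bounded equals
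$$Q=\mathbb E\sum_{j=1}^nH_Z(z_j'),\qquad\text{where } H_Z(z')=\sum_{i=1}^nK(z_i,z').$$
Given $Z$, the law of $Z'$ is $P_0^n$ conditioned on the value of $T$. Its Kullback–Leibler divergence from $P_0^n$ has expectation equal to the entropy of $T$, which is at most $S$.

Apply the inequality $\int F\,d\mu\le\mathrm{KL}(\mu\|\nu)+\log\int e^F\,d\nu$ conditionally on $Z$. Then use Jensen's inequality and (A.1). With $z'\sim P_0$ independent of $Z$,
$$\lambda Q\le S+n\,\mathbb E_Z\log\mathbb E_{z'}e^{\lambda H_Z(z')}\le S+n\log\mathbb E_{z'}\big(\mathbb E_ze^{\lambda K(z,z')}\big)^n\le S+Cn^2\lambda^2d^{-k}.$$
The choice $\lambda=\min\{d/16,\sqrt{Sd^k}/n\}$ proves the lemma. ∎

Fix a positive probability density $f$ with respect to $P_0$, a vector $\theta$, and an $S$-bit algorithm. Draw $O$, and then draw $\mathcal D$ i.i.d. from $f_OP_0$. In this experiment define
$$\varepsilon^2=\mathbb E\|\hat\theta-O\theta\|^2,\qquad\delta^2=\mathbb E\max_\tau d^2_{\mathcal W_2}(\mathsf K_{\mathcal D},\mathsf K_{\mathcal D^\tau}),$$
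$$\mathcal C(\mathbf g)=\mathbb E\Big\langle\hat\theta-O\theta,\ \sum_{n=1}^N\frac{\mathbf g_O(z_n)}{f_O(z_n)}\Big\rangle .$$
If $\int\mathbf g\,dP_0=0$, the Cauchy–Schwarz inequality gives
$$\mathcal C(\mathbf g)\le\varepsilon\Big(N\int\frac{\|\mathbf g\|^2}{f}\,dP_0\Big)^{1/2}.\tag{A.2}$$
For functions of high degree, the next theorem replaces $N$ by $\Lambda_N$, at the cost of a term in $\delta$.

**Theorem A.2.** *Suppose $f\ge\kappa>0$ and every coordinate of $\mathbf g\in L^2(P_0)$ is orthogonal to $\mathcal H_M$. Then*
$$\mathcal C(\mathbf g)\le\kappa^{-1}\|\mathbf g\|_0\big(C\varepsilon\sqrt{\Lambda_N}+2\delta\sqrt N\big).$$

*Proof.* Given $O$ and $\mathcal D$, mark each $z_n$ independently with probability $\kappa/f_O(z_n)$. The marks are then i.i.d. Bernoulli$(\kappa)$ and independent of $O$. Given $O$ and the marks, the marked observations are i.i.d. from $P_0$ and independent of the unmarked ones.

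Let $G$ be the sum of $\mathbf g_O(z_n)$ over the marked observations. Averaging over the marks shows that
$$\kappa\,\mathcal C(\mathbf g)=\mathbb E\langle\hat\theta-O\theta,G\rangle .$$
Also $\mathbb E\|G\|^2=\kappa N\|\mathbf g\|_0^2\le N\|\mathbf g\|_0^2$.

Let $\hat\theta^*$ be the output when the marked observations are moved to the front, keeping the order within each group. The seed is independent of $O$, the data, and the marks. Conditionally on these, the means of $\hat\theta$ and $\hat\theta^*$ differ by at most the $d_{\mathcal W_2}$ distance between their laws. So do their root mean square distances from $O\theta$. Hence
$$\kappa\,\mathcal C(\mathbf g)\le\mathbb E\langle\hat\theta^*-O\theta,G\rangle+\delta\sqrt N\|\mathbf g\|_0,\qquad\mathbb E\|\hat\theta^*-O\theta\|^2\le(\varepsilon+\delta)^2 .$$

Let $T$ be the state of the reordered run after the last marked observation. Let $\mathcal F$ be generated by $T$, $\xi$, $O$, the marks, and the unmarked observations. Then $\hat\theta^*-O\theta$ is $\mathcal F$-measurable, so
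$$\mathbb E\langle\hat\theta^*-O\theta,G\rangle\le(\varepsilon+\delta)\big(\mathbb E\|\mathbb E[G\mid\mathcal F]\|^2\big)^{1/2}.$$

Fix the seed and the marks. Then $T$ is a function of the marked observations alone. By conditional independence, the unmarked observations can be dropped from the conditioning. Apply Lemma A.1 to each coordinate of $O^\top G$ and sum, to get
$$\mathbb E\|\mathbb E[G\mid\mathcal F]\|^2\le C\Lambda_N\|\mathbf g\|_0^2.$$
The same quantity is also at most $N\|\mathbf g\|_0^2$. Use the first bound for the term in $\varepsilon$ and the second for the term in $\delta$. ∎

The following lemma is a form of the van Trees argument on the orthogonal group.

**Lemma A.3.** *Let $k\in\{1,2\}$. Suppose $f(\mathbf x,y)=F(y,x_1,\dots,x_k)$ with $F$ positive and continuously differentiable, and let $\theta\in\mathrm{span}(e_1,\dots,e_k)$. Let $\mathbf x_\perp$ be $\mathbf x$ with its first $k$ coordinates set to zero, and put $\mathbf g=(\partial F/\partial x_k)\,\mathbf x_\perp$. Then*
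$$(d-k)(\theta_k-\varepsilon)\le\mathcal C(\mathbf g).$$

*Proof.* For $i>k$, let $U_t$ be the rotation of the $(e_k,e_i)$ plane with $U_te_k=e_k\cos t+e_i\sin t$. At $t=0$,
$$\tfrac{d}{dt}U_te_i=-e_k,\qquad \tfrac d{dt}f_{OU_t}=(g_i)_O .\tag{A.3}$$
Draw the data from $f_{OU_t}P_0$. By invariance of Haar measure, the expectation of $\langle\hat\theta,OU_te_i\rangle$ does not depend on $t$. Differentiate at $t=0$, which is justified because all integrands and their derivatives are bounded. This gives
$$\mathbb E\langle\hat\theta,Oe_k\rangle=\mathbb E\Big[\langle\hat\theta,Oe_i\rangle\sum_n\frac{(g_i)_O(z_n)}{f_O(z_n)}\Big].$$
Sum over $i>k$. Since $\mathbf g_O$ is orthogonal to $O\theta$, the right sides add up to $\mathcal C(\mathbf g)$. Each left side is at least $\theta_k-\varepsilon$. ∎

## Appendix B: Covariates That Hide the Parameter

For a unit vector $\mathbf u$,
$$\int(\mathbf x\cdot\mathbf u)^{2j}\,d\omega=\frac{d^j\,(2j-1)!!}{d(d+2)\cdots(d+2j-2)}\le(2j-1)!!.\tag{B.1}$$
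Thus the even moments of $\mathbf x\cdot\mathbf u$ are at most those of a standard Gaussian. Also, $(x_1,x_2)$ converges in law to a standard Gaussian vector as $d\to\infty$.

**Lemma B.1.** *For every $M\ge1$ there are positive constants $b,r,\kappa,C$ such that the following holds for all large $d$. With $\theta=be_1+re_2$, there is a law in $\mathcal P$ with parameter $\theta$ whose density with respect to $P_0$ is a continuously differentiable function $f=F(y,x_1,x_2)\ge\kappa$. The function $\mathbf g=(\partial F/\partial x_2)\mathbf x_\perp$ satisfies $\|\mathbf g\|_0\le C\sqrt d$, and all its coordinates are orthogonal to $\mathcal H_M$.*

*Proof.* **A common component.** Enlarge $L$ so that $|\phi'(y,s)|\le L(1+|s|)$. Let $w(s)=\sum_y1/p(y\mid s)$. Then $w$ and $|w'|$ are at most $Ce^{Ls^2}$.

Fix $0<b\le R/2$ with $32Lb^2\le1$. For $0\le r\le b$, put $s_r=bx_1+rx_2$. By (B.1), $\int e^{4Ls_r^2}d\omega\le\sqrt2$. Hence $w(s_r)$ and $w'(s_r)$ are bounded in $L^4(\omega)$, uniformly in $r$ and $d$. Choose $\kappa>0$ so that $\kappa\|w(s_r)\|_{L^2(\omega)}\le1/8$ for all such $r$ and $d$. Define
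$$q_r=1-\kappa\int w(s_0)\,d\omega+\kappa\,w(s_r).$$
We will take $q=q_r+h$, where $h=h(x_1,x_2)$ and $|h|\le1/8$, and set $F=2q\,p(y\mid s_r)$. Any such choice satisfies
$$q\ge\tfrac34,\qquad\|q\|_{L^2(\omega)}\le\tfrac54,\qquad F\ge2\kappa\,w(s_r)\,p(y\mid s_r)\ge\kappa .$$

**Matching moments.** For $\mathbf m=(j,l,y)$ with $j+l\le M$, let $\psi^r_{\mathbf m}=x_1^jx_2^l\,p(y\mid s_r)$. We choose $h$ so that
$$\int\psi_{\mathbf m}^r\,(q_r+h)\,d\omega=\int\psi_{\mathbf m}^0\,q_0\,d\omega\qquad\text{for all }\mathbf m.\tag{B.2}$$
With $h=0$ the two sides differ by $O(r)$, uniformly in $d$. This follows by differentiating in $r$ and using Hölder's inequality with the bounds above.

The functions $\psi^0_{\mathbf m}$ are linearly independent on $\mathbb R^2$. Otherwise, collecting powers of $x_2$ would give polynomials $A_+,A_-$, not both zero, with
$$A_+(s)\,p(1\mid s)+A_-(s)\big(1-p(1\mid s)\big)=0 .$$
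Then $p(1\mid s)$ would be a rational function. But it is positive, and strict log-concavity makes it decay exponentially in at least one direction, which is a contradiction.

Since there are finitely many $\psi^0_{\mathbf m}$, they are already independent on some disc. Let $\chi\ge0$ be smooth, compactly supported, and positive on that disc. Take $h=\chi\sum_{\mathbf m}c_{\mathbf m}\psi^0_{\mathbf m}$.

Now (B.2) is a linear system for the $c_{\mathbf m}$, with matrix $\int\psi^r_{\mathbf m}\,\chi\,\psi^0_{\mathbf m'}\,d\omega$ and right side $O(r)$. As $r\to0$ and $d\to\infty$, this matrix converges to a positive definite Gram matrix. For small $r$ and large $d$ the system therefore has a solution with $c_{\mathbf m}=O(r)$. Fix $r>0$, independent of $d$, small enough that $|h|\le1/8$. Summing (B.2) over $y$ with $j=l=0$ gives $\int q\,d\omega=1$. Hence the law belongs to $\mathcal P$.

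**The derivative.** We have $\partial F/\partial x_2=2p\cdot(\partial q/\partial x_2+rq\phi')$, which is bounded in $L^2(P_0)$. So $\|\mathbf g\|_0\le C\sqrt d$.

Let $f^0=2q_0\,p(y\mid s_0)$, a function of $y$ and $x_1$ only. Under $\omega$, the conditional mean of a polynomial of degree at most $M$ given $(x_1,x_2)$ is a polynomial of degree at most $M$ in $(x_1,x_2)$. So (B.2) says that $f-f^0\perp\mathcal H_M$.

The rotations $U_t$ of Lemma A.3, with $k=2$, preserve both $\mathcal H_M$ and $f^0$. Thus $f_{U_t}-f^0\perp\mathcal H_M$ for every $t$. Differentiating and using (A.3) gives $g_i\perp\mathcal H_M$ for $i>2$. The first two coordinates of $\mathbf g$ are zero. ∎

## Appendix C: Proofs of the Main Results

**Proof of Theorem 4.1.** Take $M=\lceil2a\rceil+1$. Then $N\le d^{(M+1)/2-1}$, so $\Lambda_N\le2S/d$. Use $f$, $\theta$, and $\mathbf g$ from Lemma B.1. Each $f_OP_0$ lies in $\mathcal P$ and has parameter $O\theta$, so $\varepsilon^2\le\mathcal R$ and $\delta\le\Delta$. Lemma A.3 and Theorem A.2 give
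$$(d-2)\big(r-\sqrt{\mathcal R}\big)\le C\sqrt d\,\Big(\sqrt{\mathcal R}\sqrt{S/d}+\Delta\sqrt N\Big).$$
Divide by $d-2$ and rearrange. ∎

The corollaries need two standard estimates, which we prove for completeness.

**Lemma C.1.** *Let $N\ge d$. The following hold uniformly over $\mathcal P$, with $\theta^*$ the true parameter.*

*(a) Projected SGD on $m\le N$ observations has mean squared error at most $Cd/(m+1)$. This remains true if each step is perturbed, within $\Theta$, by at most $N^{-2}$.*

*(b) For the priors of Section 4.2, $\mathbb E\int\|\theta-\theta^*\|^2\,\pi_{\mathcal D}(d\theta)\le Cd/N$.*

*Proof.* For $\theta\in\Theta$ and a unit vector $\mathbf u$, consider the set
$$E_{\theta,\mathbf u}=\{\mathbf x:|\mathbf x\cdot\theta|\le4R,\ |\mathbf x\cdot\mathbf u|\ge\tfrac12\}.$$
The Paley–Zygmund and Chebyshev inequalities give $\omega(E_{\theta,\mathbf u})\ge\frac3{16}-\frac1{16}$. Its probability under $q$ is therefore at least $1/16$. So $-\mathbb E\,\phi(y,\mathbf x\cdot\theta)$ is $\lambda$-strongly convex on $\Theta$, where
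$$\lambda=\tfrac1{64}\min_{y,\,|s|\le4R}|\phi''(y,s)|.$$
Its gradient vanishes at $\theta^*$. Also $\mathbb E\|\phi'(y,\mathbf x\cdot\theta)\mathbf x\|^2\le Cd$ on $\Theta$, by (B.1), $\int q^2d\omega\le2$, and the Cauchy–Schwarz inequality.

(a) We follow [3]. Start at $\theta_1=0$, and let $\theta_{n+1}$ be the projection onto $\Theta$ of
$$\theta_n+\frac{\phi'(y_n,\mathbf x_n\cdot\theta_n)\,\mathbf x_n}{\lambda(n+1)}.$$
Allowing for the perturbations, the errors $a_n=\mathbb E\|\theta_n-\theta^*\|^2$ satisfy
$$a_{n+1}\le\Big(1-\frac2{n+1}\Big)a_n+\frac{Cd}{(n+1)^2}+\frac{4R}{N^2}.$$
The last term can be absorbed into the one before it. Induction then gives $a_n\le Cd/n$.

(b) Since $\Theta$ is bounded, we may assume that $N/d$ exceeds a large constant. The sets $E_{\theta,\mathbf u}$ are fixed Boolean combinations of four halfspaces, so their VC dimension is at most some $D=O(d)$. By the Vapnik–Chervonenkis inequality [21], their empirical frequencies are uniformly within $t$ of their probabilities, except with probability $8(eN/D)^De^{-Nt^2/32}$.

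Take $t=1/32$. Outside an event of probability $Ce^{-cN}$, the function $V=-\log\pi_{\mathcal D}$ is then $(\lambda N/2)$-strongly convex on $\Theta$. The exceptional event contributes at most $Cd/N$ to the expectation.

Apply the divergence theorem to $(\theta-\theta^*)e^{-V}$. The boundary term is nonnegative, so $\int(\theta-\theta^*)\cdot\nabla V\,d\pi_{\mathcal D}\le d$. Writing $v^2=\int\|\theta-\theta^*\|^2d\pi_{\mathcal D}$, strong convexity gives
$$\tfrac12\lambda Nv^2\le d+\|\nabla V(\theta^*)\|\,v .$$
Thus $v^2\le C\big(d/N+\|\nabla V(\theta^*)\|^2/N^2\big)$. Finally, $\mathbb E\|\nabla V(\theta^*)\|^2\le CNd$. ∎

**Proof of Corollary 4.2.** Theorem 4.1 with $\Delta=0$ gives $\mathcal R\ge c\min\{1,d^2/S\}$. Using (A.2) in place of Theorem A.2 in its proof gives
$$(d-2)(r-\sqrt{\mathcal R})\le C\sqrt{\mathcal RNd},$$
so $\mathcal R\ge cd/N$. Together these give the lower bound.

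Rounding covariates and iterates to $O(\log N)$ bits per coordinate perturbs each SGD step by at most $N^{-2}$. Rounding iterates toward zero keeps them in $\Theta$. Lemma C.1(a) with $m=N$ proves the claim about SGD.

The subsample estimator can store $m=\min\{N,\lfloor S/(Cd\log N)\rfloor\}$ rounded observations. For a fixed data set, the law of the ordered subsample is unchanged by permutations, so the estimator is order-invariant. Lemma C.1(a) and the boundedness of $\Theta$ give the upper bound. ∎

**Proof of Corollary 4.4.** Let $\hat\theta$ and $\bar\theta$ be the means of $\tilde\pi_{\mathcal D}$ and $\pi_{\mathcal D}$. Then $\|\hat\theta-\bar\theta\|\le d_{\mathcal W}(\tilde\pi_{\mathcal D},\pi_{\mathcal D})$. By Lemma C.1(b), the risk of $\hat\theta$ satisfies
$$\sqrt{\mathcal R}\le\sup_{\mathcal P}\big(\mathbb E\,d_{\mathcal W}^2(\tilde\pi_{\mathcal D},\pi_{\mathcal D})\big)^{1/2}+C\sqrt{d/N}.\tag{C.1}$$
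Let $c_1$ be the constant in Theorem 4.1.

(a) Here $\Delta=0$, so $\sqrt{\mathcal R}\ge c_1d/(2\sqrt S)$. If $S\le cNd$ with $c$ small, the last term of (C.1) is at most half of this lower bound.

(b) The posterior mean does not depend on the order, so the triangle inequality gives $\Delta\le2\sqrt{cd/N}$. By (C.1), $\mathcal R\le Cd/N$. For small $c$ and large $N/d$, we therefore have $\sqrt{\mathcal R}+\Delta\sqrt{N/d}\le c_1/2$. Theorem 4.1 then gives $\sqrt{\mathcal RS}\ge c_1d/2$, and so $S\ge cNd$. ∎

**Proof of Theorem 4.5.** *Lower bound.* We first clip the link to obtain a common component. Let $\ell=R\sqrt{8\log N}$. Let $\chi$ be continuously differentiable and 1-Lipschitz, with $\chi(s)=s$ for $|s|\le\ell$ and $|\chi|\le2\ell$. Take
$$\theta=Re_1,\qquad f=F(y,x_1)=2\sigma\big(y\,\chi(Rx_1)\big).$$
Then $f\ge\kappa=e^{-2\ell}=d^{-o(1)}$.

By (B.1), $\omega(|Rx_1|>\ell)\le2N^{-4}$. The law of $N$ observations from $f_OP_0$ is therefore within total variation distance $2N^{-3}$ of their law under the logistic model. It suffices to bound $\varepsilon^2$ from below.

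Let $\nu_d$ be the probability measure $\frac{\|\mathbf x_\perp\|^2}{d-1}fP_0$, where $\|\mathbf x_\perp\|^2=d-x_1^2$. Let $A(y,x_1)$ be the $L^2(\nu_d)$ projection of $F^{-1}\partial F/\partial x_1$ onto the functions that are polynomials of degree at most $M-1$ in $x_1$ for each $y$. Split the function of Lemma A.3, with $k=1$, as
$$\mathbf g=\mathbf g^{\rm low}+\mathbf g^{\rm high},\qquad\mathbf g^{\rm low}=FA\,\mathbf x_\perp .$$

Let $H$ be a polynomial of degree at most $M$, and let $i>1$. Checking monomials shows that $\mathbb E_\omega[x_iH\mid x_1]$ equals $d-x_1^2$ times a polynomial of degree at most $M-1$ in $x_1$. By the definition of $A$, every coordinate of $\mathbf g^{\rm high}$ is therefore orthogonal to $\mathcal H_M$. Since $F\le2$ and $|F^{-1}\partial F/\partial x_1|\le R$, we also have $\|\mathbf g^{\rm high}\|_0^2\le2R^2d$.

The assumptions on $\alpha$ give $\Lambda_N/N\le d^{-\eta}$ for some $\eta>0$ and all large $d$. Theorem A.2, with $\delta=0$ and $\kappa^{-1}=d^{o(1)}$, yields
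$$\mathcal C(\mathbf g^{\rm high})\le o(1)\,\varepsilon\sqrt{Nd}.$$
By (A.2), $\mathcal C(\mathbf g^{\rm low})\le\varepsilon\sqrt{Nd}\,\|A\|_{L^2(\nu_d)}$.

Under $\nu_d$ and given either value of $y$, the variable $yRx_1$ converges in law and in all moments to the variable $t$ of Section 3. The function being projected is bounded and converges to $Ry\,\sigma(-t)$. The finitely many inner products that determine $A$ therefore converge, and $\|A\|^2_{L^2(\nu_d)}\to R^2I_M$. Lemma A.3 now gives
$$(d-1)(R-\varepsilon)\le\varepsilon\sqrt{Nd}\,\big(R\sqrt{I_M}+o(1)\big).$$
Since $N/d\to\infty$, it follows that $\varepsilon^2\ge(1-o(1))\,d/(NI_M)$.

*Upper bound.* The vector $\mathbf v=y\mathbf x$ has density $2\sigma(\theta\cdot\mathbf v)$ with respect to $\omega$. By symmetry, its mean is a positive multiple of $\theta$, and the multiple converges to a positive limit. Put $\mathbf e=\theta-\tilde\theta$. Since $\|\mathbf v\|^2=d$, expanding the fourth moment of the pilot average gives
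$$\mathbb E\|\mathbf e\|^4\le C(d/n_0)^2\le C(d/N)^{3/2}.\tag{C.2}$$

Condition on $\mathcal I$ and the pilot observations, and expand
$$\sigma(\theta\cdot\mathbf v)=\sigma(\tilde\theta\cdot\mathbf v)+\sigma'(\tilde\theta\cdot\mathbf v)\,\mathbf e\cdot\mathbf v+O\big((\mathbf e\cdot\mathbf v)^2\big).$$
Use rotational symmetry about $\tilde\theta$ for the first two terms. Bound the remainder by testing against unit vectors and applying (B.1). For a new observation this gives
$$\mathbb E\big[h_M(\tilde\theta\cdot\mathbf v)\,\Pi\mathbf v\big]=\gamma_d\,\Pi\mathbf e+O(\|\mathbf e\|^2),\qquad\mathbb E\,h_M(\tilde\theta\cdot\mathbf v)^2=I_M+o(1)+O(\|\mathbf e\|).$$
Here $\gamma_d\to\mathbb E[h_M(t)\sigma(-t)]=I_M$. Because $\theta$ and $\tilde\theta$ both have length $R$, we also have $\|\mathbf e-\Pi\mathbf e\|=\|\mathbf e\|^2/(2R)$.

Before its projection onto $\Theta$, which cannot increase the error, the estimate thus has conditional bias $O(\|\mathbf e\|^2)$. Its conditional total variance is at most
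$$\frac{d\,\big(I_M+o(1)+O(\|\mathbf e\|)\big)}{\gamma_d^2\,(N-n_0)}.$$
By (C.2) and $n_0=o(N)$, the risk is at most $(1+o(1))\,d/(NI_M)$.

Finally, round each monomial to a multiple of $N^{-C}$ before adding it. For large $C$, this preserves (C.2) and changes step 4 by $O(1/N)$ for any given $\tilde\theta$. The sums are then exact and occupy $O(d^M\log N)\le S$ bits for large $d$. Since $\mathcal I$ is uniform, the algorithm is order-invariant. ∎
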